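# The smoothness threshold in the Breuer–Major theorem on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breuer–Major theorem; functional time series; Hermite rank; Hölder maps; covariance inequalities; random features

**Abstract.** We consider a stationary Gaussian sequence in a Hilbert space and a centered Hilbert space-valued map of Hermite rank $q$ and Hölder smoothness $s>0$, with Hölder constants of polynomial growth. We prove the central limit theorem when the trace norms of the autocovariance operators are summable to the power $\min(s,q)$. Counterexamples show that no nonincreasing bound on these norms that violates this condition suffices for all such maps. In particular, summability of the $q$th powers is enough when the derivative of order $q-1$ is Lipschitz. It is not enough for any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, whatever the covariance operator of infinite rank. For continuum random features with a bounded activation having $q$ bounded continuous derivatives, summability of the $q$th powers and a weight moment of order $2q$ suffice, and the order $2q$ cannot be lowered.

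## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real separable Hilbert spaces, and let $\{X_k\}_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathcal H_1$. Its autocovariance operators are $\Gamma(v)=\mathrm E[X_v\otimes X_0]$, where $(x\otimes y)h=\langle y,h\rangle x$. We put $Q=\Gamma(0)$ and $\gamma_v=\|\Gamma(v)\|_{\mathcal S_1}$, with $\|\cdot\|_{\mathcal S_1}$ the trace norm. For $G:\mathcal H_1\to\mathcal H_2$ with $G(X_0)$ centered and square integrable, we ask when

$$
S_n(G)\doteq\frac1{\sqrt n}\sum_{k=1}^nG(X_k)\xrightarrow{d}\mathcal N(0,\mathcal T_G)\quad\text{in }\mathcal H_2,\qquad \mathcal T_G\doteq\sum_{v\in\mathbb Z}\mathrm E[G(X_v)\otimes G(X_0)].\tag{1}
$$

The Hermite rank $q$ of $G$ is the lowest order of a nonzero Wiener chaos component of $G(X_0)$. In finite dimensions, Breuer and Major [3] and Arcones [1] proved that (1) follows from

$$
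\sum_{v\in\mathbb Z}\gamma_v^{\,q}<\infty,\tag{2}
$$

with no smoothness required of $G$.

Düker and Zoubouloglou [5, Theorem 3.1] extended this to Hilbert spaces. They assume either a stronger condition on the autocorrelation operators, or (2) together with a factorization of the Hermite coefficient operators $C_p:\mathcal H_2\to\mathcal H_1^{\otimes p}$ of $G$:

$$
C_p=(Q^{1/2})^{\otimes p}B_p,\qquad \sum_{p\ge q}p!\,\|B_p\|_{\rm op}^2<\infty.\tag{3}
$$

They also show that (2) and square integrability alone are insufficient [5, Example 3.1]. In [6] they verify (3) for a class of polynomials, and for random features under a weighted summability condition. We determine how much smoothness (2) requires, and what must replace (2) when $G$ has less.

For $s>0$, always write $s=m+\alpha$ with $m\in\mathbb N_0$ and $\alpha\in(0,1]$. We say that $G\in\mathcal C^s$ if $G$ is $m$ times Fréchet differentiable and, for some $L,\kappa\ge0$,

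$$
\|D^mG(x)-D^mG(y)\|\le L(1+\|x\|+\|y\|)^\kappa\|x-y\|^\alpha,\qquad x,y\in\mathcal H_1.\tag{4}
$$

The norm of a multilinear map is its supremum over unit vectors, and $|G|_{s,\kappa}$ denotes the least $L$ in (4). Lipschitz maps belong to $\mathcal C^1$. Since $\kappa$ may be increased, $\mathcal C^s\subset\mathcal C^r$ for $r<s$.

**Theorem 1.1.** *Let $G\in\mathcal C^s$ be centered, with Hermite rank at least $q\ge1$. If*

$$
\sum_{v\in\mathbb Z}\gamma_v^{\,\min(s,q)}<\infty,\tag{5}
$$

*then the series defining $\mathcal T_G$ converges absolutely in trace norm, and (1) holds.*

The next theorem shows that neither the rate nor the smoothness can be relaxed.

**Theorem 1.2.** *Fix $q\in\mathbb N$ and $s=m+\alpha>0$.*

*(i) There are a covariance operator $Q$ on $\ell^2$ and a centered $G\in\mathcal C^s$ of rank $q$ with the following property. For every positive nonincreasing sequence $(\delta_v)_{v\ge1}$ with $\sum_v\delta_v^{\min(s,q)}=\infty$, there is a stationary Gaussian sequence with covariance $Q$ and $\gamma_v\le\delta_v$ for $v\ge1$, such that $S_n(G)$ is not tight. The map $G$ is bounded if $s\le q$. It is real-valued if $s\ne1$, and $\ell^2$-valued if $s=1$.*

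*(ii) Let $s\le q$, let $Q$ be any covariance operator of infinite rank, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)/t^\alpha\to\infty$ as $t\downarrow0$. There are a stationary Gaussian sequence with covariance $Q$ and $\sum_v\gamma_v^s<\infty$, and a bounded, centered, real-valued $G$ of rank $q$, such that*
$$\|D^mG(x)-D^mG(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y,\qquad |S_n(G)|\to\infty\ \text{ in probability}.$$

*(iii) Let $s<q$ and $1/q<\beta<1/s$. For the $Q$ and $G$ of (i), there is a stationary Gaussian sequence with covariance $Q$ and $\gamma_v\asymp v^{-\beta}$, so that (2) holds, for which $\mathrm E\|\sum_{k\le n}G(X_k)\|^2\asymp n^{2-\beta s}$. No subsequence of $n^{\beta s/2-1}\sum_{k\le n}G(X_k)$ has a Gaussian limit.*

Thus, in infinite dimensions, the worst-case benefit of a high Hermite rank is capped by the smoothness. The case $s=q$ answers the question about (2): a Lipschitz derivative of order $q-1$ suffices, whereas even the modulus $t\log\log(1/t)$ near zero does not.

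Every continuous polynomial lies in every $\mathcal C^s$. Hence Theorem 1.1 covers the maps of [6, Proposition 2.1], as well as the unsmoothed kurtosis map left out in [6, Section 3]. It does not contain [5, Theorem 3.1], because (3) does not force continuity.

Trade-offs between a modulus of continuity and the coefficients of a linear process are known from martingale methods; see [4]. Here no linear representation is assumed, and smoothness of order above one is also used. The non-central limit theorem of [7] concerns inputs with long-range dependent coordinates, whereas each coordinate in Theorem 1.2(iii) is finitely dependent.

Sections 2–4 prove Theorem 1.1, and Section 5 proves Theorem 1.2. Sections 6 and 7 show that the thresholds are attained by coordinatewise powers and by random features. We use throughout that $\|\mathrm E[U\otimes V]\|_{\mathcal S_1}\le\|U\|_{L^2}\|V\|_{L^2}$, and that $\|U\|_{L^p}\le c_p\|U\|_{L^2}$ for centered Gaussian $U$.

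## 2. A covariance inequality for maps of smoothness $s\ge1$

Gebelein's inequality bounds the covariance of Gaussian functionals by a power of the largest canonical correlation; see [10, Theorem 6]. That correlation can equal one at every lag while $\gamma_v\to0$, so we need a bound in terms of the covariance operator. For integer $s$, the following can also be derived by iterating the Gaussian interpolation identity; compare [9]. The main point is that it holds for fractional $s$ with no logarithmic loss.

**Proposition 2.1.** *Let $s=m+\alpha\ge1$ and $|F|_{s,\kappa},|G|_{s,\kappa}<\infty$. Let $X,Y$ be centered and jointly Gaussian in $\mathcal H_1$, with $\mathrm E\|X\|^2,\mathrm E\|Y\|^2\le\tau$. If $F(X)$ has no chaos component of order at most $m$, then*

$$
\|\mathrm E[F(X)\otimes G(Y)]\|_{\mathcal S_1}\le C\,|F|_{s,\kappa}|G|_{s,\kappa}\,\|\mathrm E[X\otimes Y]\|_{\mathcal S_1}^s,\qquad C=C(s,\kappa,\tau).\tag{6}
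$$

We first choose coordinates for the underlying noise. The basis below is the one found by Fuchs and Caves [8] for measuring the fidelity of two quantum states. We include their argument.

**Lemma 2.2.** *Let $A,B:\mathbb R^d\to\mathcal H_1$ be linear and $\eta>0$. There are an orthonormal basis $(f_i)$ of $\mathbb R^d$ and positive numbers $a_i\ge\|Af_i\|$, $b_i\ge\|Bf_i\|$ with $\sum_ia_ib_i\le\|AB^*\|_{\mathcal S_1}+\eta$.*

*Proof.* For $\varepsilon>0$, put $M=A^*A+\varepsilon I$, $N=B^*B+\varepsilon I$ and
$$T=M^{-1/2}(M^{1/2}NM^{1/2})^{1/2}M^{-1/2}.$$
Then $T$ is positive definite and $TMT=N$. Let $(f_i)$ be an orthonormal eigenbasis of $T$, with eigenvalues $t_i$. Set $a_i^2=\langle Mf_i,f_i\rangle$ and $b_i^2=\langle Nf_i,f_i\rangle=t_i^2a_i^2$. Then
$$\sum_ia_ib_i=\operatorname{Tr}(MT)=\|M^{1/2}N^{1/2}\|_{\mathcal S_1}.$$
As $\varepsilon\downarrow0$ this tends to $\||A||B|\|_{\mathcal S_1}$, which equals $\|AB^*\|_{\mathcal S_1}$ by polar decomposition. □

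*Proof of Proposition 2.1.* By homogeneity, assume $|F|_{s,\kappa},|G|_{s,\kappa}\le1$. Let $\Pi$ be the projection onto the chaoses of order greater than $m$. The left side of (6) equals $\|\mathrm E[\Pi F(X)\otimes\Pi G(Y)]\|_{\mathcal S_1}$, and we bound this quantity without any rank assumption.

*Step 1: coordinates.* Condition $X$ and $Y$ on the first $d$ elements of an orthonormal basis of the Gaussian space they generate. As $d\to\infty$, the conditional expectations converge in every $L^p$, so their images under $F$ and $G$ converge in $L^2$. Both sides of the desired bound therefore converge. We may thus assume $X=A\xi$ and $Y=B\xi$, with $\xi$ standard Gaussian in $\mathbb R^d$.

Write $\xi_i=\langle\xi,f_i\rangle$ in the basis of Lemma 2.2. For $k\in\mathbb Z$, set
$$
I_k=\{i:2^k\le a_i/b_i<2^{k+1}\},\qquad x_k^2=\sum_{i\in I_k}a_i^2,\qquad y_k^2=\sum_{i\in I_k}b_i^2,\qquad z_k=x_ky_k,
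$$
and discard the empty groups. We have $x_k^2\le2^{k+1}\sum_{I_k}a_ib_i$ and $y_k^2\le2^{-k}\sum_{I_k}a_ib_i$. Consequently,

$$
2^k\le x_k/y_k\le2^{k+1},\qquad \Delta\doteq\sum_kz_k\le\sqrt2\,\big(\|\mathrm E[X\otimes Y]\|_{\mathcal S_1}+\eta\big).\tag{7}
$$

*Step 2: an orthogonal decomposition.* Let $(h_{\boldsymbol n})_{\boldsymbol n\in\mathbb N_0^d}$ be the orthonormal Hermite basis in $\xi_1,\dots,\xi_d$. For $|\boldsymbol n|>m$, list the group labels in nondecreasing order, with $k$ repeated $\sum_{i\in I_k}n_i$ times. Call the first $m+1$ entries $\boldsymbol k=(k_0\le\dots\le k_m)$ the *type* of $\boldsymbol n$. Let $\Pi_{\boldsymbol k}$ project onto the Hermite terms of type $\boldsymbol k$. These projections are mutually orthogonal and sum to $\Pi$, so

$$
\|\mathrm E[\Pi F(X)\otimes\Pi G(Y)]\|_{\mathcal S_1}\le\sum_{\boldsymbol k}\|\Pi_{\boldsymbol k}F(X)\|_{L^2}\|\Pi_{\boldsymbol k}G(Y)\|_{L^2}.\tag{8}
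$$

We claim that, for every $l\in\{0,\dots,m\}$,

$$
\|\Pi_{\boldsymbol k}F(X)\|_{L^2}\le C\,x_{k_l}^\alpha\prod_{j\ne l}x_{k_j}.\tag{9}
$$

Let $\boldsymbol i=(i_j)_{j\ne l}$ range over $\prod_{j\neq l}I_{k_j}$, and let $\partial_{\boldsymbol i}$ be the corresponding derivative of order $m$ in $\xi$. Let $\mathrm E'$ integrate out the variables indexed by $I_{k_l}$.

For each $\boldsymbol n$ of type $\boldsymbol k$, there is an $\boldsymbol i$ such that removing one unit from $\boldsymbol n$ at each $i_j$ leaves a multi-index $\boldsymbol n'\ge0$ with a positive entry in $I_{k_l}$. Gaussian integration by parts shows that the coefficient of $h_{\boldsymbol n'}$ in $\partial_{\boldsymbol i}F(X)$ is $(\boldsymbol n!/\boldsymbol n'!)^{1/2}\ge1$ times the coefficient of $h_{\boldsymbol n}$ in $F(X)$. Moreover, $\mathrm E'h_{\boldsymbol n'}=0$, and $\boldsymbol n\mapsto\boldsymbol n'$ is injective for fixed $\boldsymbol i$. Parseval's identity gives
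$$
\|\Pi_{\boldsymbol k}F(X)\|_{L^2}^2\le\sum_{\boldsymbol i}\|(I-\mathrm E')\partial_{\boldsymbol i}F(X)\|_{L^2}^2 .
$$
Put $X'=\sum_{i\in I_{k_l}}\xi_iAf_i$, so that $\mathrm E\|X'\|^2\le x_{k_l}^2$. The projection $I-\mathrm E'$ annihilates functions of $X-X'$. By (4), Cauchy–Schwarz and the equivalence of Gaussian moments,
$$
\|(I-\mathrm E')\partial_{\boldsymbol i}F(X)\|_{L^2}\le\big\|\big(D^mF(X)-D^mF(X-X')\big)[(Af_{i_j})_{j\ne l}]\big\|_{L^2}\le Cx_{k_l}^\alpha\prod_{j\ne l}a_{i_j}.
$$
Squaring and summing over $\boldsymbol i$ proves (9). The same bound holds for $G(Y)$, with $y$ in place of $x$.

*Step 3: summation.* Apply (9) with $l=m$ for $F$, and with $l=0$ for $G$. By (7),
$$(x_{k_m}y_{k_0})^2\ge2^{k_m-k_0-1}z_{k_0}z_{k_m}.$$
Thus the right side of (8) is at most
$$
C\sum_{\boldsymbol k}\big(2^{k_m-k_0}z_{k_0}z_{k_m}\big)^{-(1-\alpha)/2}\prod_{j=0}^mz_{k_j}.
$$
If $\alpha=1$, this is at most $C\Delta^{m+1}=C\Delta^s$. If $\alpha<1$, then $m\ge1$, and summing out $k_1,\dots,k_{m-1}$ gives the bound
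$$
C\Delta^{m-1}\sum_{k\le k'}2^{-(k'-k)(1-\alpha)/2}(z_kz_{k'})^{(1+\alpha)/2}\le C\Delta^{m-1}\sum_kz_k^{1+\alpha}\le C\Delta^s .
$$
Use (7) and let $\eta\downarrow0$. □

## 3. Maps of smoothness $s<1$

Inequality (6) is false for $s<1$. Indeed, $G(x)=\sum_j2^{-js}\sin(2^jx_j)$ is $s$-Hölder on $\ell^2$. With independent standard Gaussian $\xi_j$, take
$$X=\sum_{j\le J}2^{-j}\xi_je_j,\qquad Y=\sum_{j\le J}2^{-j}\xi_{J+1-j}e_j.$$
Then $\|\mathrm E[X\otimes Y]\|_{\mathcal S_1}=J2^{-J-1}$, while $\mathrm E[G(X)G(Y)]=J2^{-(J+1)s}\,\mathrm E\sin^2\xi_1$. The ratio of the two sides of (6) grows like $J^{1-s}$.

For a stationary sequence, however, the inequality is true after summing over the lags. For centered $F$, write
$$\Lambda(F)\doteq\sum_{v\in\mathbb Z}\|\mathrm E[F(X_v)\otimes F(X_0)]\|_{\mathcal S_1}.$$

**Proposition 3.1.** *Let $0<s<1$, let $G$ be centered with $|G|_{s,\kappa}<\infty$, and suppose $\sum_v\gamma_v^s<\infty$. Then*
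$$\Lambda(G)\le C|G|_{s,\kappa}^2\sum_v\gamma_v^s,\qquad C=C(s,\kappa,\operatorname{Tr}Q).$$
*Moreover, there are centered $G_J\in\mathcal C^1$ with $\Lambda(G-G_J)\to0$.*

*Proof.* Assume $|G|_{s,\kappa}\le1$.

*Step 1: Lipschitz approximation.* Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We use it in the standard way; see [2, Chapters 1–2].

Fix $\varepsilon\in(0,1]$. For $b\in\mathbb N_0$, put $L_b=(2b+3)^\kappa$ and take a maximal $\varepsilon$-separated subset of the closed ball of radius $b+1$. On this subset $G$ is $L_b\varepsilon^{s-1}$-Lipschitz. Its Kirszbraun extension $F_b$ satisfies $\|G-F_b\|\le2L_b\varepsilon^s$ on the ball. On the shell $b\le\|x\|\le b+1$, define
$$G^\varepsilon(x)=(b+1-\|x\|)F_b(x)+(\|x\|-b)F_{b+1}(x).$$
The definitions agree where shells meet. On this shell, $\|G-G^\varepsilon\|\le2L_{b+1}\varepsilon^s$ and $G^\varepsilon$ is $5L_{b+1}\varepsilon^{s-1}$-Lipschitz. Cutting a segment into finitely many pieces, each in one shell, we obtain
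$$\|G(x)-G^\varepsilon(x)\|\le C(1+\|x\|)^\kappa\varepsilon^s,\qquad |G^\varepsilon|_{1,\kappa}\le C\varepsilon^{s-1}.$$

Let $G_j$ be the centered version of $G^{\varepsilon}$ with $\varepsilon=2^{-j}$. Put $g_0=G_0$ and $g_j=G_j-G_{j-1}$ for $j\ge1$. Then $G(X_0)=\sum_{j\ge0}g_j(X_0)$ in $L^2$, with $\|g_j(X_0)\|_{L^2}\le C2^{-js}$ and $|g_j|_{1,\kappa}\le C2^{j(1-s)}$. Cauchy–Schwarz and Proposition 2.1 with smoothness one give

$$
c_{jl}(v)\doteq\|\mathrm E[g_j(X_v)\otimes g_l(X_0)]\|_{\mathcal S_1}\le C2^{-(j+l)s}\min(1,2^{j+l}\gamma_v).\tag{10}
$$

*Step 2: almost orthogonality.* For $u\in\mathbb Z$, set $W(u)=2^{-us}\sum_v\min(1,2^u\gamma_v)$. Summing geometric series and using (10), we get

$$
\sum_uW(u)\le C\sum_v\gamma_v^s,\qquad\sum_vc_{jj}(v)\le CW(2j).\tag{11}
$$

Fix $j\le l$ and put $u=j+l+\lfloor(l-j)/2\rfloor$. The set $V=\{v:\gamma_v>2^{-u}\}$ has at most $2^{us}W(u)$ elements. By (10),
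$$
\sum_{v\notin V}c_{jl}(v)\le C2^{(j+l)(1-s)}\sum_{v\notin V}\gamma_v\le C2^{-(1-s)(u-j-l)}W(u).
$$
For $v\in V$, trace duality gives a contraction $U_v$ on $\mathcal H_2$ with $c_{jl}(v)=\mathrm E\langle U_vg_j(X_v),g_l(X_0)\rangle$. By stationarity, $|\mathrm E\langle U_vg_j(X_v),U_wg_j(X_w)\rangle|\le c_{jj}(v-w)$. Hence
$$
\begin{aligned}
\sum_{v\in V}c_{jl}(v)&\le\|g_l(X_0)\|_{L^2}\Big\|\sum_{v\in V}U_vg_j(X_v)\Big\|_{L^2}\\
&\le C2^{-ls}\big(|V|\,W(2j)\big)^{1/2}\le C2^{-s(2l-u)/2}\big(W(u)W(2j)\big)^{1/2}.
\end{aligned}
$$
With $\theta=\min\{(1-s)/2,\,s/4\}>0$, the two bounds combine to
$$\sum_vc_{jl}(v)\le C2^{-\theta(l-j)}\big(W(u)+W(2j)\big).$$
For fixed $l-j$, the map $j\mapsto u$ is injective and $u\ge2j$. Also $c_{lj}(v)=c_{jl}(-v)$. Therefore
$$
\Lambda\Big(\sum_{j\ge J}g_j\Big)\le\sum_{j,l\ge J}\sum_vc_{jl}(v)\le C\sum_{u\ge2J}W(u).
$$
In view of (11), taking $J=0$ gives the first assertion, and letting $J\to\infty$ gives the second. □

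## 4. The central limit theorem

We use [1, Theorem 4], which states that (1) holds for real-valued, centered, square-integrable $G$ of rank at least $q$ whenever $\dim\mathcal H_1<\infty$ and (2) holds. The Cramér–Wold device extends this to $\dim\mathcal H_2<\infty$.

*Proof of Theorem 1.1.* If $\Lambda(F)<\infty$, then $\mathrm E\|S_n(F)\|^2\le\Lambda(F)$, and the covariance of $S_n(F)$ tends to $\mathcal T_F$ in trace norm.

Suppose that $\Lambda(G)<\infty$, and that there are centered maps $G_d$ satisfying (1), with $\Lambda(G_d)<\infty$ and $\eta_d^2\doteq\Lambda(G-G_d)\to0$. Then
$$
\sup_n\|S_n(G)-S_n(G_d)\|_{L^2}\le\eta_d,\qquad\|\mathcal T_G-\mathcal T_{G_d}\|_{\mathcal S_1}\le\eta_d\big(2\Lambda(G)^{1/2}+\eta_d\big).
$$
Centered Gaussian laws converge weakly when their covariances converge in trace norm. Testing against bounded Lipschitz functions, and letting first $n$ and then $d$ tend to infinity, proves (1) for $G$. It remains to find the maps $G_d$. Put $r=\min(s,q)$, so that $G\in\mathcal C^r$.

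Let $r\ge1$. Let $P_d$ project onto the first $d$ eigenvectors of $Q$ with positive eigenvalue, and let $\pi_d$ project onto the first $d$ basis vectors of $\mathcal H_2$. If there are fewer than $d$ such vectors, take all of them. Define
$$G_d(x)=\pi_d\,\mathrm E\,G\big(P_dx+(I-P_d)X_0\big).$$
Then $G_d(X_0)=\pi_d\mathrm E[G(X_0)\mid P_dX_0]$ has rank at least $q$ and tends to $G(X_0)$ in $L^2$. Since (5) implies (2), each $G_d$ satisfies (1). Differentiating under the expectation shows that $\sup_d|G_d|_{r,\kappa}<\infty$ for some $\kappa$. As $q\ge\lceil r\rceil$, Proposition 2.1 bounds the $v$th terms of $\Lambda(G)$, $\Lambda(G_d)$ and $\Lambda(G-G_d)$ by $C\gamma_v^r$, uniformly in $d$. Dominated convergence gives $\Lambda(G-G_d)\to0$.

Let $r<1$. Then $r=s$, and we use the maps $G_J\in\mathcal C^1$ of Proposition 3.1. Since $\sum_v\gamma_v<\infty$, the case $r=1$ shows that they satisfy (1) and $\Lambda(G_J)<\infty$. □

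## 5. Lacunary counterexamples

As in [5, Example 3.1], we give long memory to coordinates of small variance. We match their scales to those of a Weierstrass-type series.

Let $(f_j)_{j\ge1}$ be orthonormal eigenvectors of $Q$, with eigenvalues $\epsilon_j^2>0$. Let $(Y_{j,k})_{k\in\mathbb Z}$, $j\ge1$, be independent stationary standard Gaussian sequences with nonnegative summable correlations $\rho_j$. Let $(X_k')$ be an independent i.i.d. centered Gaussian sequence with covariance $Q-\sum_j\epsilon_j^2f_j\otimes f_j$. Set

$$
X_k=\sum_j\epsilon_jY_{j,k}f_j+X'_k,\qquad\text{so that}\qquad\Gamma(0)=Q,\quad\gamma_v=\sum_j\epsilon_j^2\rho_j(v)\quad(v\ne0).\tag{12}
$$

Unless stated otherwise, $Y_{j,\cdot}$ is a normalized moving sum of $N_j$ independent standard Gaussian variables. In that case

$$
\rho_j(v)=(1-|v|/N_j)_+,\qquad\sum_v\rho_j(v)^q\ge N_j/(q+1).\tag{13}
$$

Below, $Z$ is standard Gaussian and $H_p$ is the $p$th Hermite polynomial.

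**Lemma 5.1.** *Let $\phi(Z)$ be centered, square integrable and of rank $q$, and put $Z_{j,n}=n^{-1/2}\sum_{k\le n}\phi(Y_{j,k})$. Suppose that $\sum_jc_j^2<\infty$ and $\sum_jc_j^2\sum_v\rho_j(v)^q=\infty$. Then $|\sum_jc_jZ_{j,n}|$ and $\sum_jc_j^2Z_{j,n}^2$ both tend to infinity in probability.*

*Proof.* Write $\phi=\sum_{p\ge q}a_pH_p$. By [3], $Z_{j,n}\to\mathcal N(0,\sigma_j^2)$ in law, where $\sigma_j^2\ge q!\,a_q^2\sum_v\rho_j(v)^q$. Thus $\sum_jc_j^2\sigma_j^2=\infty$. Put $T_n=\sum_jc_jZ_{j,n}$. By independence, for every $J$,
$$
\limsup_n|\mathrm Ee^{itT_n}|\le\prod_{j\le J}e^{-t^2c_j^2\sigma_j^2/2},\qquad\limsup_n\mathrm Ee^{-\sum_jc_j^2Z_{j,n}^2}\le\prod_{j\le J}(1+2c_j^2\sigma_j^2)^{-1/2}.
$$
For $t\ne0$, both products vanish as $J\to\infty$. This proves the second assertion. Integrating $\mathrm Ee^{itT_n}$ against the standard Gaussian law in $t$ gives $\mathrm Ee^{-T_n^2/2}\to0$, which proves the first. □

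*Proof of Theorem 1.2.* Let $\chi$ be a smooth compactly supported probability density on $\mathbb R$, and set $\phi(z)=(-1)^q\sqrt{2\pi}\,e^{z^2/2}\chi^{(q)}(z)$. For every polynomial $P$, we have $\mathrm E[\phi(Z)P(Z)]=\int\chi P^{(q)}$. Hence $\phi\in C_c^\infty(\mathbb R)$ is centered and has rank exactly $q$.

*(i)* On $\ell^2$, take $f_j=e_j$ and $\epsilon_j=2^{-j}$, and put $r=\min(s,q)$. We may assume $\delta_v\to0$, since otherwise $\delta_v$ can be replaced by $\min(\delta_v,v^{-1/r})$. Let
$$N_j=1+\#\{v\ge1:\delta_v\ge2\cdot4^{-j}\}.$$
By monotonicity, for $v\ge1$ we have $\rho_j(v)>0$ exactly when $4^{-j}\le\delta_v/2$. Therefore

$$
\sum_j4^{-j}\rho_j(v)\le\delta_v\quad(v\ge1),\qquad\sum_j4^{-jr}N_j\ge\sum_{v\ge1}\min(1/4,\delta_v/8)^r=\infty.\tag{14}
$$

For $s\le q$, use the sequence (12) and the map

$$
G(x)=\sum_j2^{-js}\phi(2^jx_j)\quad(s\ne1),\qquad G(x)=\big(2^{-j}\phi(2^jx_j)\big)_{j\ge1}\quad(s=1).\tag{15}
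$$

Both maps are bounded, centered and of rank $q$, and the second is Lipschitz. The first series converges uniformly together with its derivatives up to order $m$. For unit vectors $u_1,\dots,u_m$,
$$
\big|(D^mG(x)-D^mG(y))[u_1,\dots,u_m]\big|\le C\sum_j2^{-j\alpha}\min(1,2^j|x_j-y_j|)\prod_{l=1}^m|u_{l,j}|.
$$
If $\alpha<1$, bound $|x_j-y_j|$ by $\|x-y\|$ and sum the geometric series to obtain $C\|x-y\|^\alpha$. If $\alpha=1$, then $m\ge1$, and Cauchy–Schwarz gives $C\|x-y\|$. Thus $G\in\mathcal C^s$. By (13) and (14), Lemma 5.1 applies with $c_j=2^{-js}$, and $\|S_n(G)\|\to\infty$ in probability.

For $s>q$, the obstruction is the classical one-dimensional one. Take $G(x)=H_q(2x_1)$. Let the first coordinate of $X_k$ be $\frac{\sqrt3}2\sum_j2^{-j}Y_{j,k}$, and let the other coordinates be independent of it and i.i.d. in $k$. The first coordinate has correlation $\rho=3\sum_j4^{-j}\rho_j$. By (13) and (14), $\gamma_v=\rho(v)/4\le\delta_v$ and $\sum_v\rho(v)^q=\infty$, so $\mathrm ES_n(G)^2\to\infty$. Hypercontractivity gives $\mathrm ES_n(G)^4\le9^q(\mathrm ES_n(G)^2)^2$, and the Paley–Zygmund inequality rules out tightness.

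*(ii)* Since $Q$ has arbitrarily small positive eigenvalues, we can choose the $f_j$ so that $\epsilon_j^\alpha\le4^{-j}$ and $\omega(t)\ge4^jt^\alpha$ for $0<t\le\epsilon_j$. Take

$$
N_j=\lceil4^{-j}\epsilon_j^{-2s}\rceil,\qquad\text{so that}\qquad\sum_{v\ge1}\big(\epsilon_j^2\rho_j(v)\big)^s\le\epsilon_j^{2s}(N_j-1)\le4^{-j}.\tag{16}
$$

Then $\sum_v\gamma_v^s<\infty$, by Minkowski's inequality if $s\ge1$ and by subadditivity of $t^s$ if $s<1$. For a constant $c>0$, define
$$G(x)=\sum_jc_j\,\phi(\langle x,f_j\rangle/\epsilon_j),\qquad c_j=c\,2^j\epsilon_j^s.$$
The derivatives of orders $0,\dots,m$ of the $j$th term are $O(2^{-j})$, uniformly in $x$. Thus $G$ is bounded and $m$ times differentiable, and it is centered of rank $q$. With $t=\|x-y\|$,
$$
\|D^mG(x)-D^mG(y)\|\le Cc\sum_j2^j\min(\epsilon_j,t)^\alpha\le Cc\sum_j2^{-j}\omega(\min(\epsilon_j,t))\le Cc\,\omega(t).
$$
Choose $c=1/C$. Since $c_j^2N_j\ge c^2$, Lemma 5.1 completes the argument.

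*(iii)* Use (15) with $N_j=\lceil4^{j/\beta}\rceil$. Then (12) gives $\gamma_v\asymp v^{-\beta}$. The covariance of $\phi(Y_{j,0})$ and $\phi(Y_{j,v})$ lies between constant multiples of $\rho_j(v)^q$ and $\rho_j(v)$. Hence $\operatorname{Var}\sum_{k\le n}\phi(Y_{j,k})\asymp n\min(n,N_j)$, uniformly in $j$ and $n$. As $\beta s<1$,
$$
\mathrm E\Big\|\sum_{k\le n}G(X_k)\Big\|^2\asymp\sum_j4^{-js}\,n\min(n,N_j)\asymp n^{2-\beta s}.
$$
Let $j(n)$ be the first index with $N_j\ge n$, and let $U_n$ be the contribution of this index to $n^{\beta s/2-1}\sum_{k\le n}G(X_k)$. Since $2^{-j(n)s}\asymp n^{-\beta s/2}$, the variables $U_n$ are uniformly bounded and their variances are bounded away from zero. Each is independent of the remaining contributions, whose sum is bounded in $L^2$.

If $s\ne1$, every subsequential limit therefore has a bounded nonconstant independent summand. Such a law is not Gaussian, because by Cramér's theorem independent summands of a Gaussian variable are Gaussian. If $s=1$, then $U_n$ is the coordinate of index $j(n)\to\infty$, and it does not tend to zero in probability along any subsequence. Hence no subsequence is tight in $\ell^2$. □

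## 6. Coordinatewise power maps

The loss in (5) also occurs for elementary maps. For $1\le s<2$, let $\mathcal H_1=\mathcal H_2=\ell^2$, let $Q\ne0$, and put
$$G(x)=\big(|x_j|^s-\mathrm E|X_{0,j}|^s\big)_{j\ge1}.$$
This map has Hermite rank two, so its finite-dimensional analogue satisfies (1) whenever $\sum_v\gamma_v^2<\infty$.

**Lemma 6.1.** *If $\sum_v\gamma_v^s<\infty$, then (1) holds for $G$. On the other hand, there is a Gaussian autoregressive sequence of order one with $\gamma_v=O(v^{-1/s})$, and hence $\sum_v\gamma_v^2<\infty$, for which $\|S_n(G)\|\to\infty$ in probability.*

*Proof.* The map is Lipschitz for $s=1$. For $s>1$, its derivative is the diagonal operator with entries $s|x_j|^{s-1}\operatorname{sgn}x_j$, which is $(s-1)$-Hölder in operator norm. Thus $G\in\mathcal C^s$, and Theorem 1.1 applies.

For the second claim, take $f_j=e_j$, $\epsilon_j=2^{-j}$ and $\rho_j(v)=(1-4^{-js})^{|v|}$ in (12). Then
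$$\gamma_v\le\sum_j4^{-j}\exp(-v4^{-js})\le Cv^{-1/s}\quad(v\ge1),\qquad\sum_v\rho_j(v)^2\ge4^{js}/2.$$
Apply Lemma 5.1 with $q=2$, $\phi(z)=|z|^s-\mathrm E|Z|^s$ and $c_j=2^{-js}$. □

## 7. Continuum random-feature maps

Let $\nu$ be a probability measure with $\mathcal H_2=L^2(\nu)$ separable. Let $t\mapsto h_t\in\mathcal H_1$ and $t\mapsto b_t\in\mathbb R$ be measurable, and let $\psi:\mathbb R\to\mathbb R$ be bounded and continuous. The feature map of [6, Section 5] is

$$
G(x)(t)=\psi(\langle x,h_t\rangle+b_t)-\mathrm E\,\psi(\langle X_0,h_t\rangle+b_t).\tag{17}
$$

For $\psi=\cos$ and $b_t=0$, the rank is two, and the hypothesis of [6, Lemma 5.1] becomes
$$\int e^{-\langle Qh_t,h_t\rangle}\big(\cosh(\|h_t\|^2)-1\big)\,\nu(dt)<\infty.$$
When $\|Q\|_{\rm op}<1$, this requires sub-Gaussian weights. The next lemma shows that a fourth moment suffices and that no lower moment does.

**Lemma 7.1.** *(i) Suppose that $\psi$ has bounded continuous derivatives up to order $q$, that the map (17) has rank at least $q$, and that $\int\|h_t\|^{2q}\nu(dt)<\infty$. Then (2) implies (1).*

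*(ii) Let $\psi$ be bounded, continuous and nonconstant, let $q$ be the rank of $\psi-\mathrm E\psi(Z)$, and let $Q$ have infinite rank. There are a map (17) of rank $q$, with $b_t=0$ and $\int\|h_t\|^p\nu(dt)<\infty$ for all $0<p<2q$, and a stationary Gaussian sequence with covariance $Q$ satisfying (2), such that $\|S_n(G)\|\to\infty$ in probability.*

*Proof.* (i) For $1\le k\le q-1$,
$$D^kG(x)[u_1,\dots,u_k](t)=\psi^{(k)}(\langle x,h_t\rangle+b_t)\prod_{l=1}^k\langle u_l,h_t\rangle.$$
These are Fréchet derivatives. Indeed, on unit vectors the first-order Taylor remainder of $D^{k-1}G$ is at most $\|\psi^{(k+1)}\|_\infty\|h_t\|^{k+1}\|x-y\|^2$, and $\|h_t\|^{k+1}$ belongs to $L^2(\nu)$. The map $D^{q-1}G$ is Lipschitz with constant $\|\psi^{(q)}\|_\infty(\int\|h_t\|^{2q}\nu(dt))^{1/2}$. Thus $G\in\mathcal C^q$, and Theorem 1.1 applies.

(ii) In (12), choose $\epsilon_j\le2^{-j^2}$ and take $N_j$ as in (16) with $s=q$. Then (2) holds. Index the features by $j\in\mathbb N$, with $h_j=f_j/\epsilon_j$ and $\nu(\{j\})=c\,4^j\epsilon_j^{2q}$, where $c$ normalizes the measure. Since $\langle X_k,h_j\rangle=Y_{j,k}$, the rank is $q$. For $0<p<2q$,
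$$\int\|h_t\|^p\,\nu(dt)=c\sum_j4^j\epsilon_j^{2q-p}<\infty.$$
With $\phi=\psi-\mathrm E\psi(Z)$, we have $\|S_n(G)\|^2=\sum_j\nu(\{j\})Z_{j,n}^2$. Since $\nu(\{j\})N_j\ge c$, the claim follows from (13) and Lemma 5.1. □

## References

[1] Arcones, M. A. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.*, 22(4):2242–2274, 1994.

[2] Benyamini, Y. and Lindenstrauss, J. *Geometric Nonlinear Functional Analysis, Volume 1*. American Mathematical Society, Providence, 2000.

[3] Breuer, P. and Major, P. Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivar. Anal.*, 13(3):425–441, 1983.

[4] Dedecker, J., Merlevède, F., and Volný, D. On the weak invariance principle for non-adapted sequences under projective criteria. *J. Theor. Probab.*, 20:971–1004, 2007.

[5] Düker, M.-C. and Zoubouloglou, P. Breuer–Major theorems for Hilbert space-valued random variables. *Preprint*, arXiv:2405.11452 (v2), 2026.

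[6] Düker, M.-C. and Zoubouloglou, P. On the Breuer–Major theorem on Hilbert spaces, functional time series, and feature learning. *Preprint*.

[7] Düker, M.-C., Ruiz-Medina, M. D., and Zoubouloglou, P. A Dobrushin–Major–Taqqu theorem for Hilbert space-valued random variables. *Preprint*, arXiv:2611.06011, 2026.

[8] Fuchs, C. A. and Caves, C. M. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 3:345–356, 1995.

[9] Houdré, C., Pérez-Abreu, V., and Surgailis, D. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 4:651–668, 1998.

[10] Nourdin, I., Peccati, G., and Yang, X. Berry–Esseen bounds in the Breuer–Major CLT and Gebelein's inequality. *Electron. Commun. Probab.*, 24(34):1–12, 2019.
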